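# Learning Cluster Hierarchies Online in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online prediction of an unknown hierarchy on $n$ items from adversarially chosen triples. The optimal number of mistakes is known to be $\Theta(n\log n)$, but the predictors that attain it take exponential time. We give a deterministic polynomial-time learner that makes $O(n\log^2 n)$ mistakes on every hierarchy, binary or not, and $O(\log n)$ more for each false answer it receives. Given truthful answers, the same learner makes $O(nh)$ mistakes when the average leaf depth is $h$. This is optimal for $2\le h\le\log_2 n$. We also show that the majority vote of the consistent hierarchies is NP-hard to compute, even when 99% of them agree.

**Keywords:** Hierarchical Clustering, Online Learning, Mistake Bound, Triplets, Log-Determinant Divergence

## 1. Introduction

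A person who cannot give numerical dissimilarities can often say which of three items is the odd one out. Such answers determine a cluster hierarchy, and they are a standard way to supervise hierarchical clustering [7, 17]. A hierarchy that agrees with a given list of answers can be found in polynomial time whenever one exists [1]. This suffices when the triples are sampled independently from a fixed distribution.

A learner that serves requests as they arrive has a harder task. It must predict each answer before seeing it, and it has no control over the triples. Avdiukhin et al. [3] proved that $\Theta(n\log n)$ mistakes are then necessary and sufficient. Their upper bound is a bound on the Littlestone dimension, and the associated predictors [14] range over all consistent hierarchies. The best polynomial-time guarantee that we know is $O(n^2\log n)$, obtained by learning a halfspace with one weight for each pair of items [15]. This paper settles whether a nearly linear mistake bound can be achieved in polynomial time.

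### 1.1 Contributions of the Paper

We show that the triplet relation of any hierarchy is the sign of a fixed linear function of six entries of a positive definite matrix of order $O(n)$. The margin is $\Omega(1/\log n)$, whatever the shape of the tree (Proposition 2). A second encoding has constant relative margin and a cost that depends on depth (Proposition 3).

These encodings yield a single learner with

$$O\big(n\min\{h,\log^2 n\}\big)$$

mistakes, where the average leaf depth $h$ is unknown to the learner (Theorem 1). With $K$ false answers, the bound is $O(n\log^2 n+K\log n)$. Each prediction takes $O(1)$ arithmetic operations.

The bound is optimal for depths up to $\log_2 n$ (Proposition 4). For deeper hierarchies it is within a factor $O(\log n)$ of the optimum, and we do not close that gap. Finally, we prove that the halving predictor cannot be implemented efficiently, even approximately, unless P = NP (Theorem 2).

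### 1.2 A Brief Summary of Related Literature

The closest work is [3], discussed above. A learner that chooses its own triples can identify a binary hierarchy with $O(n\log n)$ queries [7, 13], but those algorithms do not predict on triples chosen by an adversary.

For linear orders, Goldman, Rivest and Schapire [9] obtained $O(n\log n)$ mistakes in polynomial time by approximating the majority vote of the consistent orders. Counting consistent hierarchies exactly is #P-complete [4]. Theorem 2 shows that approximate counting is hard as well.

Hazan, Kale and Shalev-Shwartz [10] showed how to predict the entries of matrices with short factorizations, including the comparison matrix of an order. Christiano [5] sharpened this approach with a log-determinant regularizer. Our first update rule adapts their method, and our second follows log-determinant metric learning [6, 11]. We also use the heavy and light children of Sleator and Tarjan [16]. The new step is to express the three-item relation of an arbitrary hierarchy through pairwise quantities with a large margin.

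### 1.3 Organization of the Paper

Section 2 fixes notation and the learning model. Section 3 constructs the two encodings. Section 4 presents and analyzes the learner. Section 5 gives the lower bound and the hardness result, and Section 6 records what remains open.

## 2. Background & Notation

### 2.1 Hierarchies and Triplets

Let $J=\{1,\dots,n\}$ with $n\ge3$. A *hierarchy* $\tau$ is a rooted tree with leaf set $J$ in which every interior vertex has at least two children. It is *binary* if every interior vertex has exactly two. We identify a vertex with its *cluster*, the set of leaves below it.

Write $a\wedge b$ for the smallest cluster containing $a$ and $b$. Write $\operatorname{dep}(I)$ for the number of proper ancestors of a cluster $I$. The *average depth* of $\tau$ is

$$h(\tau):=\frac1n\sum_{a\in J}\operatorname{dep}(\{a\})\ge1.$$

For distinct $a,b,c$, the *triplet* $ab|c$ holds if $c\notin a\wedge b$. Equivalently, $\operatorname{dep}(a\wedge b)>\operatorname{dep}(a\wedge c)$. Three items have one of four *shapes*: $ab|c$, $bc|a$, $ca|b$, or the *fan*, in which none of these triplets holds.

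### 2.2 The Prediction Game

In each round an adversary presents three items, the learner predicts their shape, and the adversary announces a shape. A *mistake* is a prediction that differs from the announcement. The announcements agree with an unknown hierarchy $\tau$ in all but $K$ rounds. The case $K=0$ is the realizable model of [3].

It is convenient to work with a binary game. Its *queries* are ordered triples $q=(a,b,c)$ of distinct items. The true label is $y_\tau(q)=+1$ if $ab|c$ holds, and $y_\tau(q)=-1$ otherwise. A learner is *conservative* if it changes state only after a mistake. Nothing is lost by passing to this game:

**Lemma 1.** *A deterministic conservative learner for the binary game yields a learner for shapes with the same mistake bound.*

*Proof.* Evaluate the queries $(a,b,c)$, $(b,c,a)$ and $(c,a,b)$. If exactly one prediction is positive, predict that triplet. Otherwise predict the fan.

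If all three binary predictions agree with the announced shape, there is no mistake. After a mistake, therefore, some query was mispredicted, and we pass one such query to the binary learner. Its label is false only if the announcement was false. ∎

### 2.3 The Log-Determinant Divergence

Write $\langle A,B\rangle=\operatorname{tr}(A^{\top}B)$. Fix a positive definite $N\times N$ matrix $X^*$. For positive definite $\Lambda$, set

$$\Phi(\Lambda):=\langle\Lambda,X^*\rangle-\ln\det(\Lambda X^*)-N.\tag{1}$$

This is the sum of $\lambda-\ln\lambda-1$ over the eigenvalues of $\Lambda X^*$, so it is nonnegative.

With $X=\Lambda^{-1}$, define the norm $\|H\|_X:=\|X^{1/2}HX^{1/2}\|_F$. It satisfies

$$\|vw^{\top}\|_X=\sqrt{(v^{\top}Xv)(w^{\top}Xw)}.\tag{2}$$

Both update rules rely on a standard estimate:

**Lemma 2.** *If $H$ is symmetric and $\|H\|_X\le\frac12$, then $\frac12\Lambda\preceq\Lambda+H\preceq\frac32\Lambda$ and*

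$$\Phi(\Lambda+H)-\Phi(\Lambda)\le\langle H,X^*-X\rangle+\|H\|_X^2.$$

*Proof.* The eigenvalues of $E=X^{1/2}HX^{1/2}$ lie in $[-\frac12,\frac12]$, which gives the first claim. On that interval, $\ln(1+x)\ge x-x^2$. Hence

$$\ln\det(\Lambda+H)-\ln\det\Lambda=\ln\det(\mathbf I+E)\ge\langle H,X\rangle-\|H\|_X^2.$$

Substituting into (1) proves the second claim. ∎

## 3. Pairwise Encodings

Fix a hierarchy $\tau$. The matrices $X^*$ constructed here depend on $\tau$ and are used only in the analysis.

At each interior vertex, choose one child of largest cardinality and call it *heavy*. Call the other children *light*. A light cluster has at most half the size of its parent, so each item lies in at most $\log_2 n$ light clusters.

**Definition 1.** Let $\ell(a,b)$ be the number of light clusters containing both $a$ and $b$. Let $\pi_1,\pi_2:J\to\{0,\dots,n-1\}$ be two depth-first orders of the leaves. At every vertex, both visit the heavy child last, and they visit the light children in opposite orders. Set

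$$g(c,a):=\big|\{i:\pi_i(c)<\pi_i(a)\}\big|.$$

Thus $g(c,a)=2$ if $a$ lies in the heavy child of $a\wedge c$. It equals $0$ if $c$ lies there, and $1$ if neither does.

One linear combination of these quantities decides every triplet:

**Proposition 1.** *For a query $q=(a,b,c)$, let*

$$f(q):=4\big(2\ell(a,b)-\ell(a,c)-\ell(b,c)\big)+2g(c,a)+2g(c,b)-7.\tag{3}$$

*Then $y_\tau(q)f(q)\ge1$.*

*Proof.* Let $V$ be the smallest cluster containing all three items.

Suppose that $ab|c$ holds. Then $a$ and $b$ lie in one child $I$ of $V$, and $\ell(a,b)\ge\ell(a,c)=\ell(b,c)$.

- If $I$ is heavy, then $g(c,a)=g(c,b)=2$. Hence $f(q)\ge8-7=1$.
- If $I$ is light, then $\ell(a,b)\ge\ell(a,c)+1$. The first term of (3) is at least $8$, so again $f(q)\ge1$.

Suppose that $ab|c$ fails. Then $a$ and $b$ lie in different children of $V$, so $\ell(a,b)\le\min\{\ell(a,c),\ell(b,c)\}$. If $g(c,a)+g(c,b)\le3$, it follows that $f(q)\le-1$.

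It remains to consider $g(c,a)=g(c,b)=2$. If $c$ lay in a third child of $V$, then $a$ and $b$ would both lie in the heavy child, which is impossible. By symmetry, assume that $c$ shares a child with $a$. Then $b\wedge c=V$, and $g(c,b)=2$ puts $b$ in the heavy child. The child containing $a$ and $c$ is therefore light, so $\ell(a,c)\ge\ell(a,b)+1$. Thus $f(q)\le-4+8-7=-3$. ∎

We next turn (3) into a matrix inequality. Use $N=3n+2$ indices: three indices $a,a^-,a^+$ for each item $a$, and two further indices $0,0'$. For $q=(a,b,c)$, let $G_q$ be the symmetric matrix such that, for all symmetric $X$,

$$27\langle G_q,X\rangle=8X_{ab}-4X_{ac}-4X_{bc}+2X_{c^-a^+}+2X_{c^-b^+}-7X_{00'}.\tag{4}$$

The matrix $G_q$ does not depend on $\tau$. Its diagonal is zero, and the absolute values of its entries sum to one. Put

$$m:=\lceil\log_2n\rceil,\qquad\gamma:=\frac1{108m}.$$

**Proposition 2.** *There is an $N\times N$ matrix $X^*\succeq\frac12\mathbf I$, with diagonal entries at most one, such that every query satisfies*

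$$\gamma\le y_\tau(q)\langle G_q,X^*\rangle\le\tfrac12.$$

*Proof.* Write each position $\pi_i(a)$ with $m$ binary digits, most significant first. Assign vectors to the indices as follows.

- Index $a$ receives the indicator vector of the light clusters containing $a$.
- Index $a^-$ receives the indicator vector of the pairs $(i,w)$ for which the string $w0$ is a prefix of $\pi_i(a)$.
- Index $a^+$ receives the corresponding vector with $w1$ in place of $w0$.
- Indices $0$ and $0'$ receive one common unit vector on a further coordinate.

Let $W$ be the Gram matrix of these vectors. All its entries lie in $[0,2m]$. We have $W_{ab}=\ell(a,b)$ and $W_{00'}=1$.

The inequality $\pi_i(c)<\pi_i(a)$ holds exactly when there is a string $w$ such that $w0$ is a prefix of $\pi_i(c)$ and $w1$ is a prefix of $\pi_i(a)$. Such a string is unique. Hence $W_{c^-a^+}=g(c,a)$, and so $27\langle G_q,W\rangle=f(q)$.

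Take $X^*=\frac12\mathbf I+\frac1{4m}W$. Since $G_q$ has zero diagonal, $\langle G_q,X^*\rangle=\gamma f(q)$. Proposition 1 gives the lower bound. The upper bound holds because the off-diagonal entries of $X^*$ lie in $[0,\frac12]$. ∎

Shallow hierarchies admit a cheaper encoding. For $q=(a,b,c)$, define the vectors $s_q:=2(e_a-e_b)$ and $t_q:=e_a-e_c$ in $\mathbb R^n$.

**Proposition 3.** *There is a positive definite $n\times n$ matrix $X^*$ with $\Phi(\mathbf I)\le\frac73\,nh(\tau)$ such that*

$$s_q^{\top}X^*s_q\le\tfrac12\,t_q^{\top}X^*t_q\quad\text{if }y_\tau(q)=+1,$$

$$t_q^{\top}X^*t_q\le\tfrac12\,s_q^{\top}X^*s_q\quad\text{if }y_\tau(q)=-1.$$

*Proof.* Summing over all clusters, including the root and the singletons, set

$$X^*=\sum_I9^{-\operatorname{dep}(I)}\mathbf 1_I\mathbf 1_I^{\top}.$$

Its diagonal entries are at most $9/8$. The singleton terms give $\det X^*\ge9^{-nh(\tau)}$. Therefore

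$$\Phi(\mathbf I)\le n/8+nh(\tau)\ln9\le\tfrac73\,nh(\tau).$$

Let $D_{ab}=(e_a-e_b)^{\top}X^*(e_a-e_b)$ and $k=\operatorname{dep}(a\wedge b)$. Only the clusters containing exactly one of $a,b$ contribute to $D_{ab}$. There are two of these at depth $k+1$, at most two at each greater depth, and no others. Hence

$$2\cdot9^{-k-1}\le D_{ab}\le\tfrac98\cdot2\cdot9^{-k-1}.$$

If $ab|c$ holds, this gives $D_{ab}\le D_{ac}/8$. Otherwise it gives $D_{ac}\le\frac98D_{ab}$. The claims follow because $s_q^{\top}X^*s_q=4D_{ab}$ and $t_q^{\top}X^*t_q=D_{ac}$. ∎

## 4. Online Hierarchy Learning

Table 1 specifies the learner. It has one rule for each encoding, and the rules take turns making mistakes. The learner is improper: its predictions at a given time need not come from any hierarchy.

**Table 1: Online Hierarchy Learning**

> Each rule keeps its own matrix $\Lambda$, initially the identity, and the inverse $X=\Lambda^{-1}$. The margin rule is active first. The active rule answers each query $q$. After a mistake with announced label $y$, it updates its matrix, and the other rule becomes active.
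>
> **Margin rule** (order $N$, step $\eta=\gamma/8$)
>
> 1. Predict $+1$ if $\langle G_q,X\rangle\ge0$, and $-1$ otherwise.
> 2. After a mistake, set $\Lambda\leftarrow\Lambda-\eta yG_q$.
> 3. While some $X_{ii}>2$, apply the *correction* $\Lambda\leftarrow\Lambda+\frac12e_ie_i^{\top}$.
>
> **Ratio rule** (order $n$)
>
> 1. Predict $+1$ if $s_q^{\top}Xs_q\le t_q^{\top}Xt_q$, and $-1$ otherwise.
> 2. After a mistake, let $(v,w)=(s_q,t_q)$ if $y=+1$, and $(v,w)=(t_q,s_q)$ if $y=-1$.
> 3. Choose $\theta=2^j$, $j\in\mathbb Z$, with $\frac1{16}<\theta\,v^{\top}Xv\le\frac18$. Set $\Lambda\leftarrow\Lambda+\theta\big(vv^{\top}-\frac12ww^{\top}\big)$.

### 4.1 Proof of the Mistake Bound

We analyze each rule on the rounds in which it is active. The margin rule needs no assumption on the shape of the target:

**Lemma 3.** *The margin rule keeps $\Lambda$ positive definite. If it makes $M_1$ mistakes, $K_1$ of them on false labels, and applies $C$ corrections, then*

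$$\frac{\gamma^2}{16}M_1+\frac C6\le N+\frac\gamma8K_1.\tag{5}$$

*Proof.* Define $\Phi$ using the matrix of Proposition 2. Initially, $\Phi(\mathbf I)\le N\ln2\le N$.

A correction preserves positive definiteness. It changes $\Phi$ by

$$\tfrac12X^*_{ii}-\ln\big(1+\tfrac12X_{ii}\big)\le\tfrac12-\ln2<-\tfrac16.$$

Since $\Phi\ge0$, Step 3 terminates. Every round therefore begins with $X_{ii}\le2$ for all $i$.

Consider a mistake, and let $H=-\eta yG_q$. By (2) and the triangle inequality,

$$\|H\|_X\le\eta\sum_{i,j}|(G_q)_{ij}|\sqrt{X_{ii}X_{jj}}\le2\eta\le\tfrac12.$$

Thus Lemma 2 applies, and $\Lambda$ remains positive definite. The mistake implies $y\langle G_q,X\rangle\le0$. Step 2 therefore changes $\Phi$ by at most

$$-\eta y\langle G_q,X^*\rangle+4\eta^2.$$

For a true label, this is at most $-\eta\gamma+4\eta^2=-\gamma^2/16$. For a false label, it is at most $\eta/2+4\eta^2\le\gamma/8-\gamma^2/16$. Summing all changes and using $\Phi\ge0$ proves (5). ∎

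The ratio rule makes constant progress at each mistake:

**Lemma 4.** *The ratio rule keeps $\Lambda$ positive definite for any labels. If all labels are true, it makes $M_2\le105\,nh(\tau)$ mistakes.*

*Proof.* Consider a mistake. Put $x=\theta\,v^{\top}Xv$ and $H=\theta(vv^{\top}-\frac12ww^{\top})$. Because the prediction was wrong, $w^{\top}Xw\le v^{\top}Xv$. Hence

$$\|H\|_X\le\tfrac32x\le\tfrac3{16},\qquad\langle H,X\rangle\ge\tfrac12x.$$

Lemma 2 gives positive definiteness.

Now define $\Phi$ using the matrix of Proposition 3. A true label gives $\langle H,X^*\rangle\le0$. By Lemma 2, the change in $\Phi$ is at most $-\frac12x+\frac94x^2$. This convex function is below $-\frac1{45}$ at both $x=\frac1{16}$ and $x=\frac18$, and hence between them. Thus $M_2\le45\,\Phi(\mathbf I)\le105\,nh(\tau)$. ∎

Together, the two estimates give the main result:

**Theorem 1.** *Let $\tau$ be any hierarchy on $n$ items. On any sequence of triples whose announced shapes agree with $\tau$ in all but $K$ rounds, the learner of Table 1, used through Lemma 1, makes*

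$$O(n\log^2n+K\log n)$$

*mistakes. If $K=0$, it makes $O(n\min\{h(\tau),\log^2n\})$ mistakes. The learner is deterministic and needs to know only $n$.*

*Proof.* The rules alternate, so $|M_1-M_2|\le1$. The total number of mistakes is therefore at most $2\min\{M_1,M_2\}+1$. Lemma 3 gives

$$M_1\le16N/\gamma^2+2K/\gamma,$$

where $N=3n+2$ and $1/\gamma=108\lceil\log_2n\rceil$. When $K=0$, Lemma 4 also applies. Lemma 1 transfers both bounds to the prediction of shapes. ∎

### 4.2 Computational Properties

A prediction reads $O(1)$ entries of $X$. Every update and correction has rank at most eight, so the Woodbury identity updates $X$ in $O(n^2)$ operations. By (5), a run with $M$ mistakes has $O(n+M)$ corrections. A run of $T$ rounds thus takes

$$O\big(T+n^2(n+M)\big)$$

arithmetic operations. For $K=0$, this is $O(T+n^3\log^2n)$.

Exact rational arithmetic suffices. In the margin rule, the entries of $\Lambda$ are integer multiples of $\eta/54$ with magnitude $O(n+M)$. In the ratio rule, Lemma 2 gives $2^{-M}\mathbf I\preceq\Lambda\preceq2^M\mathbf I$. The exponents of the steps $\theta$ are therefore $O(M)$ in absolute value, and the entries of $\Lambda$ have $O(M)$ bits. By Cramer's rule, the entries of both inverses have polynomial length. The learner thus runs in polynomial time in the bit model.

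### 4.3 Application: Right-or-Wrong Feedback

A user may reject a prediction without supplying the correct shape. For binary targets this costs only a constant factor:

**Corollary 1.** *Suppose that $\tau$ is binary and that the learner is told, truthfully, only whether each prediction is right. Then a randomized polynomial-time learner makes $O(n\min\{h(\tau),\log^2n\})$ mistakes in expectation.*

*Proof.* Evaluate the three queries of Lemma 1. If some prediction is positive, predict one such triplet. If it is rejected, pass its query to Table 1 with label $-1$.

If no prediction is positive, predict one of the three triplets uniformly at random. If it is accepted, pass its query with label $+1$.

Every query passed is a mistake of Table 1 on a true label, so Theorem 1 bounds their number. In a round of the first kind, a query is passed exactly when we err. In a round of the second kind, we err with probability $2/3$ and pass a query with probability $1/3$. The expected number of errors is thus at most twice the bound of Theorem 1. ∎

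## 5. Limits of Online Hierarchy Learning

### 5.1 A Lower Bound at Each Depth

The lower bound of [3] uses trees of linear depth. A different adversary shows that our bound for shallow trees is tight:

**Proposition 4.** *Let $n$ be a power of two, and let $h$ be an integer with $2\le h\le\log_2n$. For every randomized learner, there are a hierarchy with all leaves at depth $h$ and a truthful sequence that force $(h-1)n/8$ mistakes in expectation.*

*Proof.* Build a random hierarchy from the root downward. To split a cluster of size $2k\ge4$, place one of its items $b$ in the left half and another item $c$ in the right half. While neither half has $k$ items, present $\{a,b,c\}$ for an unplaced item $a$ of the cluster. Place $a$ by a fair coin, and announce $ab|c$ or $ac|b$ accordingly. When one half is full, put the remaining items in the other.

This takes at least $k-1\ge k/2$ rounds. In each, the learner errs with probability at least $1/2$.

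Split all clusters at depths $0,\dots,h-2$ in this way, and give each cluster at depth $h-1$ its items as children. Each depth that is split contributes at least $n/8$ expected mistakes. The sequence depends only on the coins, so some outcome of the coins attains the stated bound. ∎

For other values of $n$, use the largest power of two below $n$ and attach the remaining items to the root. The optimal mistake bound for hierarchies of average depth at most $h$ is therefore $\Theta(nh)$ throughout $2\le h\le\log_2n$, and Table 1 attains it.

### 5.2 Hardness of the Majority Vote

The halving predictor follows the most common shape among the consistent hierarchies. Even a nearly unanimous vote is hard to evaluate:

**Theorem 2.** *The following promise problem is NP-hard. The input is a set $S$ of triplets satisfied by some binary hierarchy, together with three items that have the same shape in at least 99% of the binary hierarchies satisfying $S$. The task is to find that shape.*

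*Consequently, unless RP = NP, there is no fully polynomial randomized approximation scheme for counting the binary hierarchies that satisfy a set of triplets.*

The proof is given in Appendix A.

## 6. Conclusions

Every hierarchy has a pairwise encoding with margin $\Omega(1/\log n)$ (Proposition 2). This gives a polynomial-time online learner with a nearly linear mistake bound (Theorem 1), although the majority vote is intractable (Theorem 2). The bound is optimal up to logarithmic depth (Proposition 4). We have not optimized the constants, which are large.

It remains open whether $O(n\log n)$ mistakes can be achieved in polynomial time on all hierarchies. Improving the margin in Proposition 2 will not suffice: a hierarchy of maximal depth encodes a linear order, whose best margin is $O(1/\log n)$ [8]. It also remains open whether the cost of a false answer can be made constant while keeping the other term nearly linear.

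## Appendix A. Proof of Theorem 2

We use the following consequence of the PCP theorem [2, 18]. There are constants $\Delta$ and $\varepsilon>0$ for which this problem is NP-hard: given a graph on the vertices $1,\dots,\nu$ with maximum degree at most $\Delta$, and an integer $1\le k\le\nu$, distinguish $\alpha\ge k+\varepsilon\nu$ from $\alpha\le k-\varepsilon\nu$. Here $\alpha$ is the independence number, and we may assume that $\nu$ is large. As in the amplification arguments of [12], we make large solutions account for almost all hierarchies.

**Construction.** Add a vertex $0$ adjacent to every vertex of the graph. Fix a binary hierarchy $\sigma$ on $B$ *base* items, and choose base items $o,o'$ separated at its root. Put all triplets of $\sigma$ in $S$. Then add the following *extra* items and triplets:

- an item $p_i$ for each vertex $i=0,\dots,\nu$;
- an item $u_{ij}$ for each edge $ij$ of the enlarged graph, $i<j$, with the triplets $oo'|u_{ij}$ and $p_iu_{ij}|p_j$;
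- items $z_1,\dots,z_k$, with the triplets $op_0|z_t$.

There are $r=O(\nu)$ extra items. Take $B=(64r)^L$, where $L$ is an integer constant with $L(\varepsilon\nu-1)\ge r$. The construction has polynomial size. The three items in question are $o,o',p_0$.

**Upper bounds.** In a binary hierarchy satisfying $S$, call an extra item *inside* if it belongs to $o\wedge o'$. No $u_{ij}$ is inside. For an edge $ij$, the items $p_i,p_j$ cannot both be inside, since $p_iu_{ij}|p_j$ would put $u_{ij}$ inside too. If some $z_t$ is inside, then $op_0|z_t$ implies $op_0|o'$.

At most $(16r)^rB^j$ satisfying hierarchies have at most $j$ inside items. To see this, first choose the inside set, in at most $2^r$ ways. Insert its members into $\sigma$ one at a time, with at most $2(B+r)\le4B$ choices each. Then treat $o\wedge o'$ as a single leaf and insert the other extra items, with at most $2r$ choices each.

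We apply this count twice.

- If $oo'|p_0$ fails, then $p_0$ is inside and no other $p_i$ is. There are at most $(16r)^rB^{k+1}$ such hierarchies.
- If $op_0|o'$ fails, then no $z_t$ is inside. The inside items then correspond to an independent set of the enlarged graph, which has size at most $\alpha$. There are at most $(16r)^rB^\alpha$ such hierarchies.

**Lower bounds.** Let $A$ be an independent set of the enlarged graph. Suppose that the items $p_i$ with $i\in A$, and possibly the items $z_t$, have been inserted into $\sigma$ as siblings of base leaves. Complete the hierarchy by attaching the following, one at a time and in this order, as siblings of the current root:

1. each $u_{ij}$ with $i\in A$;
2. for each $i\notin A$, a binary subtree on $p_i$ and the items $u_{ij}$ with first index $i$;
3. each remaining $z_t$.

All triplets involving the $u_{ij}$ then hold. In particular, if $i\in A$, then $j\notin A$, so $p_j$ is attached after $u_{ij}$. The triplet of each $z_t$ attached in Step 3 also holds.

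First let $A$ be a maximum independent set of the original graph. Insert each of its items next to any base leaf, and leave all $z_t$ to Step 3. This gives $B^\alpha$ satisfying hierarchies with $oo'|p_0$.

Next let $A=\{0\}$. Insert $p_0$ next to $o$, and each $z_t$ next to any other base leaf. This gives $(B-1)^k\ge2^{-r}B^k$ satisfying hierarchies with $op_0|o'$.

In both families the hierarchies are distinct, because restricting to the base items and one inserted item recovers the leaf chosen for that item.

**Conclusion.** Call $oo'|p_0$ the *designated* shape if $\alpha\ge k+\varepsilon\nu$, and call $op_0|o'$ designated if $\alpha\le k-\varepsilon\nu$. In either case, the number of satisfying hierarchies without the designated shape, divided by the number with it, is at most

$$(32r)^rB^{1-\varepsilon\nu}\le2^{-r}<\tfrac1{100}.$$

The promise therefore holds, and the majority shape distinguishes the two cases.

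Finally, an approximation scheme applied to $S$ together with each of the three candidate triplets would find that shape with bounded error. This would give NP ⊆ BPP, and hence RP = NP. ∎
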